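# Optimal Communication Exponents for Quadratic Corrections under Similarity in Entropy Geometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed composite optimization on the simplex in $\mathbb R^d$, truncated at level $\alpha$. The objective is $\mu$-strongly convex relative to entropy. The correction, that is, the aggregate loss minus the server loss, has curvature at most $M$ in absolute value in the $\ell_1$ norm. The TIGER method of Dvinskikh, Novitskii, Obzherin and Gasnikov solves this problem with $O((1+\sqrt{M/(\alpha\mu)})\log(1/\varepsilon))$ synchronized queries. We determine how far this count can be lowered when the correction is quadratic and local computation is free.

Put $\kappa=1+M/(\mu+\varepsilon)$ and $N\asymp\log(2+\mu/\varepsilon)$. For large $\kappa$, $N\le\sqrt\kappa$, $d\ge\kappa^{2/5}N^{4/5}$ and $\alpha\le1/(2d)$, the optimal number of queries is $\kappa^{2/5}N^{4/5}$, up to powers of $\log d$. Under TIGER's cocoercivity condition with parameter $M$, it is $\kappa^{1/3}N^{2/3}$ in the same sense. The lower bounds hold for randomized methods, and one deterministic scheme attains both. The $2/5$ upper bound extends to corrections with a Lipschitz Hessian, including entropic Wasserstein barycenters, with an additive term that depends on the Lipschitz constant.

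**Keywords:** distributed optimization; similarity; entropy geometry; lower bounds; level methods; secant updates.

## 1. Introduction

A server and a group of agents jointly solve
$$
\min_{x\in\mathcal X}\Phi(x):=F(x)+r(x),\qquad F:=\sum_i\pi_if_i,\qquad
\mathcal X:=\{x\in\mathbb R^d:\ \mathbf 1^\top x=1,\ x_i\ge\alpha\ \text{for all }i\}.
$$
Here $d\ge2$, $0<\alpha<1/d$, and the positive weights $\pi_i$ sum to one. The server knows $f_1$ and $r$. It learns about the *correction* $p:=F-f_1$ only through synchronized queries, and we count these queries.

In Euclidean geometry, the bound $\|\nabla^2p\|_2\le\delta$ leads to the complexity $\sqrt{\delta/\mu}\log(1/\varepsilon)$, and the known hard instances are quadratic [2, 3]. Dvinskikh, Novitskii, Obzherin and Gasnikov [1] carry this rate over to Bregman geometries and allow $p$ to be nonconvex. Their method TIGER uses $O((1+\sqrt{\delta_\omega/\mu})\log(1/\varepsilon))$ queries, where $\delta_\omega$ is a cocoercivity parameter. For entropy, they show that a two-sided $\ell_1$ curvature bound $M$ on $p$ gives $\delta_\omega=(1+1/\alpha)M$. They give no lower bound.

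We show that, for quadratic corrections in entropy geometry, neither the square root nor the first power of the logarithm is optimal. The optimal exponents also depend on whether the correction is indefinite.

**Contributions.** The parameters $\kappa$ and $N$ are as in the abstract.

- **Lower bounds.** Let $\kappa$ be large, $N\le\sqrt\kappa$, $d\ge(\kappa N^2)^{2/5}$ and $\alpha\le1/(2d)$. Up to powers of $\log\kappa$, every randomized method needs $(\kappa N^2)^{2/5}$ queries on quadratic corrections and $(\kappa N^2)^{1/3}$ on concave quadratic corrections (Theorem 4.2).
- **A matching method.** A deterministic level method with secant updates attains both bounds up to powers of $\log d$, with no dependence on $\alpha$ (Theorem 3.2). If also $N\ge\log^5d$, the remaining gap is $O(\log^{1/5}\kappa)$ in the first case and a constant in the second (Corollary 4.3).
- **Consequences for TIGER's two settings.** For quadratic corrections, the cocoercivity condition of [1] reduces to the concave case. For entropic barycenters, the $2/5$ upper bound holds with an additive term of order $\sqrt\kappa$ times logarithms (Section 5).

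The following heuristic suggests the exponents. An $n\times n$ matrix with entries bounded by $M$ can have most eigenvalues of size $M\sqrt n$. If it is semidefinite, their average size is at most $M$. Entropy has curvature $n$ at the uniform distribution. A problem that is hard in all $n$ directions therefore has condition number $\kappa/\sqrt n$ or $\kappa/n$, respectively. Equating $n$ with $N$ times the square root of this number gives the two rates.

### 1.1. Related work

**First-order methods on the simplex.** For general $\ell_1$-smooth convex functions in high dimension, deterministic methods cannot improve the error $K^{-2}$ after $K$ queries by more than logarithmic factors [4]. Some restriction on the correction is therefore to be expected. Smoothness relative to entropy does not permit acceleration at all in high dimension [5]. Rates of order $K^{-3}$, up to logarithms, are known on the $\ell_1$ ball under *Euclidean* smoothness [6, 7]; see also [8]. In our setting the Euclidean constant can be of order $dM$.

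**Spectral decay and curvature learning.** Conjugate gradients converge superlinearly for compact perturbations of the identity [9]. Liu et al. [10] obtain the exponent $s/(1+2s)$, up to logarithms, for unconstrained convex quadratics whose Hessian is bounded in the Schatten $s$-norm. Our exponents are their values at $s=1$ and $s=2$, although we assume only an entrywise bound. Jiang and Mokhtari [11] combine acceleration with Hessian learning and obtain a $K^{-5/2}$ rate with a factor $\sqrt d$.

Our method uses an idea of Karmarkar, O'Carroll and Sidford [12] from matrix games. A matrix with bounded entries has a bounded Frobenius norm in the local entropy metric, so failed steps can be charged to learning it. They control changes of the metric by a multi-point proximal scheme. We use the nested projections of Lan's accelerated prox-level method [13] and the classical Rademacher–Menshov argument. The matrix updates are standard least-change and symmetric rank-one updates [14].

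**Matrix–vector lower bounds.** Braverman et al. [15] introduced the Wishart conditioning argument that we use. Dereziński, Epperly and Meyer [16] prove the sharp dependence on the accuracy for randomized linear solvers, in a dimension that is a large power of the number of queries. Our construction needs this dependence in a dimension proportional to the number of queries, which Lemma 4.1 supplies.

**Organization.** Section 2 fixes the assumptions. Section 3 describes the method, Section 4 states the lower bounds, and Section 5 applies the results to the settings of [1]. The appendices contain the full proofs.

## 2. Preliminaries

### 2.1. Similarity

Write $\Phi=p+q$ with $q:=f_1+r$. The function $q$ is closed, convex, finite on $\mathcal X$ and $+\infty$ elsewhere. It is fully known to the server. The correction $p$ is twice continuously differentiable along the simplex.

A query at $x\in\mathcal X$ returns $p(x)$ and $\nabla p(x)$. The value, which TIGER does not use, adds one scalar to each message. A vector $a$ is *tangent* if $\mathbf 1^\top a=0$. Let $\omega(x)=\sum_ix_i\log x_i$ and $\bar x=\mathbf 1/d$.

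**Assumption 2.1** (Relative strong convexity). For some $\mu\ge0$, all $x,y\in\mathcal X$ and all $s\in\partial q(x)$,
$$\Phi(y)\ge\Phi(x)+\langle\nabla p(x)+s,y-x\rangle+\mu\,\mathrm{KL}(y\|x).$$

**Assumption 2.2** (Similarity). For some $M>0$ and $H\ge0$, all $x,y\in\mathcal X$ and all tangent $a$,
$$|a^\top\nabla^2p(x)a|\le M\|a\|_1^2,\qquad |a^\top(\nabla^2p(x)-\nabla^2p(y))a|\le H\|x-y\|_1\|a\|_1^2.$$

Quadratic corrections have $H=0$. The matrix
$$P(x)_{ik}:=-\tfrac12(e_i-e_k)^\top\nabla^2p(x)(e_i-e_k)$$
defines the same bilinear form as $\nabla^2p(x)$ on tangent vectors. Writing $\|\cdot\|_{\max}$ for the largest absolute entry, we have
$$\|P(x)\|_{\max}\le2M,\qquad\|P(x)-P(y)\|_{\max}\le2H\|x-y\|_1.\tag{2.1}$$

For a target accuracy $\varepsilon>0$, set
$$\kappa:=1+\frac M{\mu+\varepsilon},\quad N:=\Big\lceil4\log\Big(2+\frac\mu\varepsilon\Big)\Big\rceil,\quad h:=1+\frac HM,\quad\Lambda:=\log(dh\kappa N).$$
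All implied constants are absolute.

### 2.2. Entropy and weighted norms

Square roots and maxima of vectors are taken coordinatewise. We use the standard inequalities
$$\|x-y\|_1^2\le2\,\mathrm{KL}(x\|y),\qquad\|\sqrt x-\sqrt y\|_2^2\le\mathrm{KL}(x\|y).\tag{2.2}$$
Suppose that $\Psi-\lambda\omega$ is convex, $\lambda\ge0$, and $c$ minimizes $\Psi$ on a convex set $\mathcal K\subset\mathcal X$. First-order optimality gives
$$\Psi(x)\ge\Psi(c)+\lambda\,\mathrm{KL}(x\|c)\qquad(x\in\mathcal K).\tag{2.3}$$

For a positive vector $w$, put $\|a\|_{1/w}^2:=\sum_ia_i^2/w_i$ and $\|B\|_w^2:=\sum_{i,k}w_iw_kB_{ik}^2$. Then
$$|b^\top Ba|\le\|B\|_w\|a\|_{1/w}\|b\|_{1/w},\qquad\|x-y\|_{1/w}^2\le4\,\mathrm{KL}(x\|y)\ \text{ if }w\ge\max\{x,y\}.\tag{2.4}$$
The first inequality is Cauchy–Schwarz. The second follows from (2.2) and $(\sqrt{x_i}+\sqrt{y_i})^2\le4w_i$.

## 3. The secant level method

### 3.1. Lower model and local subproblem

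By Assumption 2.1, every $g\in\nabla p(z)+\partial q(z)$ gives a minorant of $\Phi$:
$$\Psi_{z,g}(x):=\Phi(z)+\langle g,x-z\rangle+\mu\,\mathrm{KL}(x\|z).$$
The method stores the maximum $\Psi$ of these minorants, an incumbent point $v$, a mirror point $x$, and a symmetric matrix $B$ that models the curvature of $p$.

Given $\tau\in(0,1]$ and $D,\Delta>0$, let
$$y=(1-\tau)v+\tau x,\qquad\mathcal U=\{x'\in\mathcal X:\mathrm{KL}(x'\|x)\le\tau D\}.$$
The local subproblem is to find $u\in\mathcal U$, $z=(1-\tau)v+\tau u$ and $s\in\partial q(z)$ with
$$\max_{x'\in\mathcal U}\langle\nabla p(y)+B(z-y)+s,\ u-x'\rangle\le\Delta/16.\tag{3.1}$$

A solution exists. Indeed, minimize $\langle\nabla p(y),z\rangle+\frac12(z-y)^\top B(z-y)+q(z)$ over $u\in\mathcal U$. The set $\mathcal U$ has the same affine hull as $\mathcal X$, so the subdifferential sum rule applies. It gives (3.1) with right-hand side zero. This model may be nonconvex, but only approximate stationarity is required.

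### 3.2. Controlling the model error

Put $a=u-x$ and $\bar P=\int_0^1P(y+t(z-y))\,dt$. For every tangent $b$, the queries at $y$ and $z$ reveal
$$b^\top\bar Pa=\tau^{-1}\langle\nabla p(z)-\nabla p(y),b\rangle.$$
Given $b$ and weights $w$, the *general update* is
$$B^+=\arg\min\big\{\|B'-B\|_w:\ B'=B'^\top,\ \|B'\|_{\max}\le2M,\ b^\top B'a=b^\top\bar Pa\big\}.\tag{3.2}$$

If $p$ is a concave quadratic, we instead represent its Hessian by $\bar P_{ik}=(e_i-e_1)^\top\nabla^2p\,(e_k-e_1)$. Then $\bar P\preceq0$ and $|\bar P_{ii}|\le4M$, and the two queries reveal the vector $\bar Pa$. The *concave update* is
$$B^+=B-\frac{Eaa^\top E}{a^\top Ea},\qquad E:=B-\bar P.\tag{3.3}$$

**Lemma 3.1** (Total secant error). *Apply $J$ updates with data $(a_j,b_j,\bar P_j)$ and weights $0<w_1\le\dots\le w_J$, starting from $B_1=0$. Suppose that*
$$\rho_j:=\frac{|b_j^\top(\bar P_j-B_j)a_j|}{\|a_j\|_{1/w_j}\|b_j\|_{1/w_j}}>0.$$
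*Then $\|\bar P_j-B_j\|_{\max}\le4M$. With $V:=\sum_{j\ge2}\|\bar P_j-\bar P_{j-1}\|_{\max}$,*
$$\sum_j\rho_j^2\le8M(2M+V)\|w_J\|_1^2\ \ \text{for (3.2)},\qquad\sum_j\rho_j\le4M\|w_J\|_1\ \ \text{for (3.3)}.$$

The proof is in Appendix A.1.

### 3.3. Algorithm

Set $\eta:=(512h^2\kappa N^2)^{-1}$. The method runs in *phases*, each of which reduces the gap $\Delta=\Phi(v)-\min_{\mathcal X}\Psi$. Phases are grouped into *epochs*. Each phase with $\Delta>\mu\eta$ is a short epoch by itself. All phases with $\Delta\le\mu\eta$ form one final epoch.

**Algorithm 1** (Secant level method).

**Require:** $\varepsilon,\mu,M,H$.

1. Query at $\bar x$. Choose $v\in\arg\min\{\langle\nabla p(\bar x),\cdot\rangle+q\}$ and query at $v$. Set $\Psi\leftarrow\Psi_{v,g}$ with $g=\nabla p(v)-\nabla p(\bar x)$.
2. *(New phase.)* Set $\Delta\leftarrow\Phi(v)-\min_{\mathcal X}\Psi$. Stop if $\Delta\le\varepsilon$.
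3. If this phase opens an epoch, set $B\leftarrow0$, $w\leftarrow0$, $j\leftarrow0$. Let $S=1$ in a short epoch and $S=N$ in the final epoch.
4. Set $\ell\leftarrow\Phi(v)-\Delta/2$. If $\Delta\ge\mu\log d$, set $(c,D)\leftarrow(\bar x,\log d)$. Otherwise set $(c,D)\leftarrow(\arg\min_{\mathcal X}\Psi,\ \Delta/\mu)$. Let $x$ minimize $\mathrm{KL}(\cdot\|c)$ on $\mathcal K:=\{x'\in\mathcal X:\Psi(x')\le\ell\}$.
5. *(New iteration.)* Set $\tau\leftarrow S/(S+j)$. Query at $y=(1-\tau)v+\tau x$, solve (3.1), and query at $z$.
6. Set $g\leftarrow\nabla p(z)+s$ and $\Psi\leftarrow\max\{\Psi,\Psi_{z,g}\}$, and shrink $\mathcal K$ accordingly. If $\Phi(z)<\Phi(v)$, set $v\leftarrow z$.
7. If $\Phi(v)\le\ell+\Delta/4$ or $\mathcal K=\emptyset$, go to step 2.
8. Let $x^+$ minimize $\mathrm{KL}(\cdot\|c)$ on $\mathcal K$. Put $b=u-x^+$ and $e=\nabla p(z)-\nabla p(y)-B(z-y)$.
9. If $x^+\in\mathcal U$ and $\langle e,b\rangle>\Delta/16$, set $w\leftarrow\max\{w,x,u,x^+\}$, update $B$, and set $j\leftarrow j+1$.
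10. Set $x\leftarrow x^+$ and go to step 5.

**Ensure:** $v$.

### 3.4. Communication complexity

**Theorem 3.2** (Upper bounds). *Let Assumptions 2.1 and 2.2 hold. With update (3.2), Algorithm 1 returns $v$ with $\Phi(v)-\min_{\mathcal X}\Phi\le\varepsilon$ after*
$$O\Big(N+(\kappa N^2)^{2/5}+\Lambda^3\min\{h^{1/5}\kappa^{2/5},\ \kappa^{1/2}\}\Big)$$
*queries. If $p$ is a concave quadratic and update (3.3) is used with $H=0$, the number of queries is*
$$O\big(N+(\kappa N^2)^{1/3}+\Lambda^3\kappa^{1/3}\big).$$

*Proof idea.* An iteration either moves the mirror point far, lowers the objective, or exposes a secant error $\rho\gtrsim\Delta/(D\tau^2)$. Lemma 3.1 limits the number of such errors, provided that $\|w\|_1$ stays small. The vector $w$ is a coordinatewise maximum of many probability vectors. These lie close to entropy projections onto nested sets, so a maximal inequality makes $\|w\|_1$ polylogarithmic. See Appendix A.

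## 4. Lower bounds

### 4.1. A hard linear system

Write $\|\xi\|_A^2=\xi^\top A\xi$.

**Lemma 4.1** (Wishart systems). *Let $n\ge20$ and $m\ge1$. Let $W$ be an $n\times(n+m)$ standard Gaussian matrix, put $A=WW^\top$, and fix $b\ne0$. If a possibly randomized method computes $\xi$ from at most $n/4$ adaptively chosen products with $A$, then*
$$\mathbb E\,\|\xi-A^{-1}b\|_A^{-2}\le(m+1)e^{m+5}\|b\|_2^{-2}.$$

*Proof idea.* We follow the residual of the best solution in the span of the queries. Whatever the next query is, the expected inverse square of its norm grows by a factor $1+O(m/n)$. See Appendix B.1.

### 4.2. Synchronized queries

**Theorem 4.2** (Lower bounds). *There are absolute constants $c_0,\kappa_0>0$ with the following property. Let $M,\varepsilon>0$ and $\mu\ge0$, and suppose that*
$$\kappa\ge\kappa_0,\qquad N\le\sqrt\kappa,\qquad d\ge(\kappa N^2)^{2/5},\qquad0<\alpha\le\frac1{2d}.\tag{4.1}$$
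*Put $L=1$ if $\varepsilon\le\mu/\log^2\kappa$, and $L=\log\kappa$ otherwise. Consider a randomized method that makes at most $K$ queries. Call it successful on an instance if its error is at most $\varepsilon$ with probability at least $2/3$.*

*(a) If it is successful on every instance of Assumptions 2.1 and 2.2 with quadratic $p$, then*
$$K\ge c_0\Big(\frac{\kappa N^2}{L\sqrt{\log\kappa}}\Big)^{2/5}.$$

*(b) If it is successful on every such instance with concave quadratic $p$, then $K\ge c_0(\kappa N^2/L)^{1/3}$.*

*Proof idea.* We embed the system of Lemma 4.1 near the uniform distribution and give the server a multiple of the identity in place of $A$. In (a) this multiple is $\mathbb EA$, which leaves a correction with entries $O(\sqrt{n\log n})$. In (b) it dominates $A$, which leaves entries $O(n)$. See Appendix B.2.

**Corollary 4.3** (Optimal complexity). *Assume (4.1), with $\kappa_0$ large enough. Let $Q$ and $Q^-$ be the least numbers of queries that suffice for the classes in (a) and (b). Then*
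$$\frac1{\log^{3/5}\kappa}\lesssim\frac Q{(\kappa N^2)^{2/5}}\lesssim\log^3d,\qquad\frac1{\log^{1/3}\kappa}\lesssim\frac{Q^-}{(\kappa N^2)^{1/3}}\lesssim\log^3d.$$
*If also $N\ge\log^5d$, then*
$$\frac{(\kappa N^2)^{2/5}}{\log^{1/5}\kappa}\lesssim Q\lesssim(\kappa N^2)^{2/5},\qquad Q^-\asymp(\kappa N^2)^{1/3}.$$

*Proof.* Here $h=1$, and (4.1) gives $\Lambda=O(\log d)$ and $N\le(\kappa N^2)^{1/3}$. If $N\ge\log^5d$, then $\Lambda^3=O(N^{2/3})$ and $L=1$. Apply Theorems 3.2 and 4.2. ∎

The case $\mu=0$ is included and gives $(M/\varepsilon)^{2/5}$ up to logarithms. Thus, when $d$ is polynomial in $\kappa$, indefinite quadratic corrections are polynomially harder than concave ones.

## 5. Special cases and applications

### 5.1. Cocoercive model error

Assumption 3.1 of [1] requires that, for a known $\beta\ge0$, the function $R=\beta\omega-p$ is convex and
$$\|\nabla R(y)-\nabla R(x)\|_*^2\le\delta_\omega\langle\nabla R(y)-\nabla R(x),y-x\rangle\qquad(x,y\in\mathcal X).\tag{5.1}$$
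Here $\|\cdot\|_*$ is dual to the $\ell_1$ norm on tangent vectors.

**Proposition 5.1.** *Consider the instances with quadratic $p$ that satisfy Assumption 2.1 and (5.1) with $\delta_\omega>0$. The concave-case bounds of Theorems 3.2 and 4.2 hold for this class with $M=\delta_\omega$, the lower bound under (4.1).*

*Proof.* Condition (5.1) implies $0\le\langle\nabla R(y)-\nabla R(x),y-x\rangle\le\delta_\omega\|y-x\|_1^2$. Differentiating at $\bar x$ gives
$$0\le a^\top(\beta dI-\nabla^2p)a\le\delta_\omega\|a\|_1^2$$
for tangent $a$. Subtract $\frac{\beta d}2\|x\|_2^2$ from $p$ and add it to $q$. This preserves $\Phi$ and Assumption 2.1, and leaves a concave quadratic correction with $M=\delta_\omega$.

Conversely, a concave quadratic correction satisfies (5.1) with $\beta=0$ and $\delta_\omega=M$, by Cauchy–Schwarz for the form $-\nabla^2p$. ∎

**Table 1.** Orders of the query counts for quadratic corrections, under (4.1) and $N\ge\log^5d$.

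| Hypothesis | TIGER [1] | Algorithm 1 | Lower bound |
|---|---|---|---|
| Two-sided bound $M$ | $\sqrt{M/(\alpha\mu)}\,\log(1/\varepsilon)$ | $(M/\mu)^{2/5}N^{4/5}$ | $(M/\mu)^{2/5}N^{4/5}/\log^{1/5}\kappa$ |
| Cocoercivity (5.1) | $\sqrt{\delta_\omega/\mu}\,\log(1/\varepsilon)$ | $(\delta_\omega/\mu)^{1/3}N^{2/3}$ | $(\delta_\omega/\mu)^{1/3}N^{2/3}$ |

The upper bound in the first row applies, for example, to distributed least squares with $r=\mu\omega$. There one may take $M$ to be the largest entrywise difference between the global and server second-moment matrices.

### 5.2. Entropic Wasserstein barycenters

Let the $f_i$ be entropic transport costs to positive histograms, with regularization $\gamma$, as in [1, Section 5.3]. By [1, Lemma 5.3] and its proof, Assumption 2.1 holds with $\mu=\gamma$, and $p$ is infinitely differentiable near the compact set $\mathcal X$. Hence Assumption 2.2 holds with a finite $H$ and any positive $M\ge M_\alpha$, where $M_\alpha$ is the curvature discrepancy defined there. Theorem 3.2 gives the following.

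**Corollary 5.2.** *For $\varepsilon\le\gamma$, Algorithm 1 finds an $\varepsilon$-optimal barycenter on $\mathcal X$ with*
$$O\Big(N+(1+M/\gamma)^{2/5}N^{4/5}+\Lambda^3\sqrt{1+M/\gamma}\Big)$$
*queries, where $N\asymp\log(2+\gamma/\varepsilon)$.*

Compared with [1, Theorem 5.4], the explicit factor $\alpha^{-1/2}>\sqrt d$ is gone, and the square-root term no longer multiplies $\log(1/\varepsilon)$. The constants $M_\alpha$ and $H$ may still depend on $\alpha$, but $H$ enters only through the logarithm $\Lambda$.

## 6. Conclusion

For quadratic corrections in entropy geometry, and in the range (4.1), the optimal exponent of $\kappa N^2$ is $2/5$ under two-sided similarity and $1/3$ under cocoercivity of the model error.

These results concern synchronized first-order queries. We do not bound the local work, and the lower bounds do not cover protocols with arbitrary messages. The hard instances are not transport losses, so Corollary 5.2 is not claimed to be optimal. The factor $\log^{1/5}\kappa$ and the best dependence on $H$ remain open.

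## Appendix A. Proofs of the upper bounds

### A.1. Total secant error

*Proof of Lemma 3.1.* Consider (3.2). All $B_j$ and $\bar P_j$ have entries bounded by $2M$, and $\bar P_j$ is feasible in the $j$th projection. By (2.4), $\|B_{j+1}-B_j\|_{w_j}\ge\rho_j$. The projection inequality therefore gives
$$\|B_{j+1}-\bar P_j\|_{w_j}^2\le\|B_j-\bar P_j\|_{w_j}^2-\rho_j^2.$$
For $j\ge2$, change first the weights and then the target. This gives
$$\|B_j-\bar P_j\|_{w_j}^2\le\|B_j-\bar P_{j-1}\|_{w_{j-1}}^2+16M^2\big(\|w_j\|_1^2-\|w_{j-1}\|_1^2\big)+8M\|\bar P_j-\bar P_{j-1}\|_{\max}\|w_J\|_1^2.$$
Also $\|B_1-\bar P_1\|_{w_1}^2\le16M^2\|w_1\|_1^2$. Summing proves the first bound.

Consider (3.3), and put $E_j=B_j-\bar P$. We have $E_1\succeq0$. If $E_j\succeq0$, then $\rho_j>0$ implies $a_j^\top E_ja_j>0$, and Cauchy–Schwarz gives $0\preceq E_{j+1}\preceq E_j$. Hence every $E_j$ has entries bounded by $4M$.

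Let $t_j^2=\sum_i(w_j)_i(E_ja_j)_i^2$. Then
$$a_j^\top E_ja_j\le t_j\|a_j\|_{1/w_j},\qquad|b_j^\top E_ja_j|\le t_j\|b_j\|_{1/w_j}.$$
Consequently
$$\sum_i(w_J)_i(E_j-E_{j+1})_{ii}\ge\frac{t_j^2}{a_j^\top E_ja_j}\ge\frac{t_j}{\|a_j\|_{1/w_j}}\ge\rho_j.$$
The left-hand sides telescope to at most $4M\|w_J\|_1$. ∎

### A.2. Counting iterations in an epoch

Put $\hat\mu:=\Delta/D=\max\{\mu,\Delta/\log d\}$. This number is constant within an epoch. In the final epoch it equals $\mu$, because $\eta<\log2$.

**Lemma A.1.** *Every phase terminates and multiplies the gap by at most $3/4$. An epoch with $J$ updates has at most $4(S+J)$ iterations, and*
$$J\le16S\sqrt{M/\hat\mu},\qquad\rho_j\ge\frac{\hat\mu j^2}{128S^2}\quad(1\le j\le J).\tag{A.1}$$

*Proof.* Fix a phase. The sets $\mathcal K$ are convex and nested, and the first one is nonempty. On these sets $\mathrm{KL}(\cdot\|c)\le D$. This is immediate if $c=\bar x$, and otherwise follows from (2.3). If $x'$ is a later mirror point than $x$ in the phase, (2.3) also gives
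$$\mathrm{KL}(x'\|x)\le\mathrm{KL}(x'\|c)-\mathrm{KL}(x\|c).\tag{A.2}$$

Consider an iteration that does not end the phase, and let $v$ be the incumbent at its start. There are three cases.

*Case 1: $x^+\notin\mathcal U$.* By (A.2), $\mathrm{KL}(x\|c)$ increases by more than $\tau D$. The values of $\tau$ in these iterations therefore sum to at most $1$ over the phase.

*Case 2: $x^+\in\mathcal U$ and $\langle e,b\rangle\le\Delta/16$.* Together with (3.1), this gives $\langle g,u-x^+\rangle\le\Delta/8$. We also have
$$\Phi(z)+\langle g,x^+-z\rangle\le\ell,\qquad\Phi(z)+\langle g,v-z\rangle\le\Phi(v).$$
Combine these inequalities with weights $\tau$ and $1-\tau$. Since $\Phi(v)-\ell>\Delta/4$,
$$\Phi(z)\le\Phi(v)-\tau(\Phi(v)-\ell)+\tau\langle g,u-x^+\rangle\le\Phi(v)-\tau\Delta/8.$$
The phase ends once $\Phi(v)$ has dropped by $\Delta/4$. The values of $\tau$ in these iterations therefore sum to at most $2$.

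*Case 3: the $j$th update of the epoch occurs.* Here $\tau=S/(S+j-1)\le S/j$ and
$$\tau\,b^\top(\bar P-B)a=\langle e,b\rangle>\Delta/16.$$
Both $u$ and $x^+$ lie in $\mathcal U$, and $b=(u-x)-(x^+-x)$. Thus (2.2) and (2.4) give
$$\|a\|_1\|b\|_1\le4\tau D,\qquad\|a\|_{1/w}\|b\|_{1/w}\le8\tau D.$$
The first bound and $\|\bar P-B\|_{\max}\le4M$ yield $\tau^{-2}\le256M/\hat\mu$. The second yields $\rho_j\ge\hat\mu/(128\tau^2)$. This proves (A.1).

In particular $J$ is finite, and $\tau\ge S/(S+J)$ throughout the epoch. Each phase thus has at most $3(S+J)/S$ iterations in Cases 1 and 2, and so it terminates. At its end, either $\Phi(v)$ has dropped by $\Delta/4$ or $\min\Psi>\ell$. In both cases the new gap is at most $3\Delta/4$.

An epoch has at most $S$ phases. For the final epoch, this holds because $\mu(3/4)^N\le\varepsilon$. The number of iterations is therefore at most $3(S+J)+J+S$. ∎

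### A.3. Size of the weights

**Lemma A.2.** *In a short epoch with $J\ge1$ updates,*
$$\|w_J\|_1=O\big(1+D\log^2(2J)\big),\qquad V=O\big(H\log(2J)\big).$$
*In the final epoch, $\|w_J\|_1=O(1)$ and $V=O(M)$.*

*Proof.* Let $x_j,u_j,x_j^+,v_j,\tau_j$ denote the values in the iteration of the $j$th update, with $v_j$ taken at its start.

*Short epoch.* For $l\ge0$, define coordinatewise
$$\sigma_l:=\Big(\sum_{k\ge0:\ (k+1)2^l<J}\big(\sqrt{x_{1+(k+1)2^l}}-\sqrt{x_{1+k2^l}}\big)^2\Big)^{1/2}.$$
By (2.2) and (A.2), $\|\sigma_l\|_2^2$ is bounded by a telescoping sum, and hence by $D$. The binary expansion of $j-1$ writes $\sqrt{x_j}-\sqrt{x_1}$ as a sum of at most one increment from each level $l\le\log_2J$. Therefore
$$\sqrt{w_J}\le\sqrt{x_1}+\sum_{l\le\log_2J}\sigma_l+\Big(\sum_j(\sqrt{u_j}-\sqrt{x_j})^2+\sum_j\big(\sqrt{x_j^+}-\sqrt{x_j}\big)^2\Big)^{1/2}.$$
Since $\tau_j=1/j$, the last vector has squared Euclidean norm at most $2D(1+\log J)$. Taking Euclidean norms proves the bound on $\|w_J\|_1=\|\sqrt{w_J}\|_2^2$.

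The segment that defines $\bar P_j$ lies within $\ell_1$ distance $2\tau_j$ of $v_j$. The incumbent moves by at most $2\tau$ per iteration. By the proof of Lemma A.1, the values of $\tau$ before the last iteration sum to at most $4+\log J$. Now (2.1) gives $V=O(H\log(2J))$.

*Final epoch.* This epoch occurs only if $\varepsilon<\mu$, so $M/\mu\le2\kappa$. By (A.1) and the choice of $\eta$,
$$Jh\sqrt\eta\le1.$$
Let $\Psi^0,v^0,c^0$ be the model, incumbent and center at the start of the epoch. Every later mirror point or incumbent $x'$ satisfies $\Psi^0(x')\le\Phi(v^0)$. Hence $\mathrm{KL}(x'\|c^0)\le\eta$ by (2.3). Moreover, $\mathrm{KL}(u_j\|x_j)\le\eta$.

By (2.2), the square roots of the $3J$ vectors that form $w_J$ lie within Euclidean distance $2\sqrt\eta$ of $\sqrt{c^0}$. Thus
$$\|\sqrt{w_J}\|_2\le1+\sqrt{12J\eta}\le5.$$
Likewise, every segment that defines some $\bar P_j$ lies within $\ell_1$ distance $2\sqrt{2\eta}$ of $c^0$. Hence $V\le12HJ\sqrt\eta\le12M$. ∎

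### A.4. The communication bound

*Proof of Theorem 3.2.* Since $\Psi\le\Phi$, the stopping rule certifies the accuracy. Lemma 3.1 and (A.1) give
$$J^5\lesssim S^4\,\frac{M(M+V)\|w_J\|_1^2}{\hat\mu^2}\ \ \text{for (3.2)},\qquad J^3\lesssim S^2\,\frac{M\|w_J\|_1}{\hat\mu}\ \ \text{for (3.3)}.\tag{A.3}$$

In the final epoch, $S=N$ and $M/\hat\mu\le2\kappa$. Lemma A.2 then gives $J\lesssim(\kappa N^2)^{2/5}$ and $J\lesssim(\kappa N^2)^{1/3}$, respectively.

In a short epoch, $\Delta>\varepsilon$ implies $M/\hat\mu\le\kappa(1+\log d)$. By (A.1), $J\lesssim\sqrt{\kappa\Lambda}$, and so $\log(2J)\lesssim\Lambda$. Since $D\le\log d$, Lemma A.2 gives $\|w_J\|_1\lesssim\Lambda^3$ and $M+V\lesssim Mh\Lambda$. Then (A.3) yields $J\lesssim h^{1/5}\kappa^{2/5}\Lambda^{9/5}$ and $J\lesssim\kappa^{1/3}\Lambda^{4/3}$, respectively.

It remains to count the short epochs. In step 1 we have $-\nabla p(\bar x)\in\partial q(v)$, so the first minorant is valid. By (2.1), the initial gap is at most
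$$\max_{x'\in\mathcal X}\langle\nabla p(v)-\nabla p(\bar x),v-x'\rangle\le8M.$$
Every short epoch starts with $\Delta>\max\{\varepsilon,\mu\eta\}\ge\eta(\mu+\varepsilon)/2$. There are therefore at most $1+\log_{4/3}(16\kappa/\eta)=O(\Lambda)$ of them.

An epoch uses at most $8(S+J)$ queries. Summing over the epochs proves the theorem. ∎

## Appendix B. Proofs of the lower bounds

### B.1. Wishart systems

We first record a moment bound. If $g$ is standard Gaussian in $\mathbb R^k$ with $k\ge5$, and $(a,\sigma)\ne0$, then
$$\mathbb E\|a+\sigma g\|_2^{-2}\le\big(\|a\|_2^2+(k-4)\sigma^2\big)^{-1}.\tag{B.1}$$
The case $\sigma=0$ is trivial, so by scaling take $\sigma=1$. Then $\|a+g\|_2^2$ is a mixture of $\chi^2_{k+2Z}$ laws, where $Z$ is Poisson with mean $\|a\|_2^2/2$. The left-hand side of (B.1) equals $\mathbb E(k-2+2Z)^{-1}$. The Poisson shift identity gives
$$(k-4+\|a\|_2^2)\,\mathbb E\frac1{k-2+2Z}=\mathbb E\Big[\frac{k-4}{k-2+2Z}+\frac{2Z}{k-4+2Z}\Big]\le1.$$

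*Proof of Lemma 4.1.* Condition on the method's random bits. Add a query at its output, orthonormalize the queries, and pad them if necessary. We may then assume that there are exactly $T=\lfloor n/4\rfloor+1\le n/2$ orthonormal queries and that $\xi$ lies in their span.

*The unexplored block.* Let $V_t$ be the span of the first $t$ queries, and let $Y_t=W^\top V_t$. Let $\mathcal F_t$ record the restriction of $W^\top$ to $V_t$ and the restriction of $W$ to $Y_t$. This information determines the first $t$ answers.

The matrix $W$ maps $Y_t^\perp$ into $V_t^\perp$; call this block $W_t$. As in [15], we claim that $W_t$ is standard Gaussian given $\mathcal F_t$. This is true for $t=0$.

Assume it for $t$, and let $v\in V_t^\perp$ be the next query. The component of $W^\top v$ in $Y_t$ is already known. Write the remaining component as $W_t^\top v=\varrho y$, where $\|y\|_2=1$ and $\varrho^2\sim\chi^2_{n+m-t}$. The rows of $W_t$ in directions orthogonal to $v$ are independent of this row. Hence
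$$Wy=\varrho v+g,$$
where $g$ is standard Gaussian in $V_{t+1}^\perp$ and independent of $(\varrho,y)$. Given $\varrho,y,g$, the remaining block $W_{t+1}$ is again standard Gaussian. This proves the claim.

*The residual.* Let $b_t$ be the unique vector in $(b+AV_t)\cap V_t^\perp$. It is $\mathcal F_t$-measurable, $b_0=b$, and
$$\min_{\xi'\in V_t}\|\xi'-A^{-1}b\|_A^2=b_t^\top A^{-1}b_t.$$
Since $Wy\in WY_{t+1}=AV_{t+1}$,
$$b_{t+1}=b_t-\frac{\langle b_t,v\rangle}\varrho Wy=\big(b_t-\langle b_t,v\rangle v\big)-\frac{\langle b_t,v\rangle}\varrho\,g.$$
In particular, the residuals are almost surely nonzero.

Put $\theta=\langle b_t,v\rangle^2/\|b_t\|_2^2$. Apply (B.1) with $k=n-t-1$, and then use the convexity of $x\mapsto1/x$:
$$\mathbb E\Big[\frac{\|b_t\|_2^2}{\|b_{t+1}\|_2^2}\,\Big|\,\mathcal F_t\Big]\le\mathbb E_\varrho\Big(1-\theta+\theta\,\frac{n-t-5}{\varrho^2}\Big)^{-1}\le1-\theta+\theta\,\frac{n+m-t}{n-t-5}.$$
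For $t\le n/4$ we have $n-t-5\ge n/2$, so the right-hand side is at most $1+2(m+5)/n$. Iterating gives
$$\mathbb E\|b_T\|_2^{-2}\le e^{m+5}\|b\|_2^{-2}.$$

*The error.* We have $b_t^\top A^{-1}b_t=\min\{\|y'\|_2^2:Wy'=b_t\}$. Because $b_t\perp V_t$, every feasible $y'$ lies in $Y_t^\perp$. Thus $b_t^\top A^{-1}b_t=b_t^\top(W_tW_t^\top)^{-1}b_t$.

Choose an orthonormal basis of $V_t^\perp$ that starts with $b_t/\|b_t\|_2$. By the Schur complement formula, $\|b_t\|_2^2/(b_t^\top A^{-1}b_t)$ is the squared distance from the first row of $W_t$ to the span of its other $n-t-1$ rows. Therefore
$$\frac{\|b_t\|_2^2}{b_t^\top A^{-1}b_t}\sim\chi^2_{m+1}\quad\text{given }\mathcal F_t.\tag{B.2}$$
Taking $t=T$, we obtain $\mathbb E\|\xi-A^{-1}b\|_A^{-2}\le(m+1)\,\mathbb E\|b_T\|_2^{-2}$, which proves the lemma. ∎

### B.2. The hard instances

*Proof of Theorem 4.2.* The absolute constants $C_0$, $C_1\ge1$, $c_1\le1/2$ and $\kappa_0$ are chosen below, in this order. Set
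$$m=2+\lfloor N/8\rfloor,\qquad\bar\mu=C_1L(\mu+\varepsilon),$$
$$n=\Big\lfloor c_1\Big(\frac{\kappa N^2}{L\sqrt{\log\kappa}}\Big)^{2/5}\Big\rfloor\ \text{ in (a)},\qquad n=\Big\lfloor c_1\Big(\frac{\kappa N^2}L\Big)^{1/3}\Big\rfloor\ \text{ in (b)}.$$
By (4.1), $2n\le d$ and $n\le\kappa$. Since $N\le\sqrt\kappa$, the ratio $n/N$ tends to infinity with $\kappa$. Hence $n\ge\max\{20,m\}$ when $\kappa_0$ is large. We show that $n/4$ queries do not suffice.

*Random data.* Draw $A$ as in Lemma 4.1. Independently, draw $b$ uniformly from the sphere
$$\|b\|_2^2=\frac{m^3}{16C_0^3n^2\log n},$$
and put $\xi^\star=A^{-1}b$. For a large absolute $C_0$, each of the following five events has probability at least $0.99$:
$$\lambda_{\min}(A)\ge\frac{m^2}{C_0n},\qquad\lambda_{\max}(A)\le C_0n,\qquad\|A-(n+m)I\|_{\max}\le C_0\sqrt{n\log n},$$
$$b^\top A^{-1}b\le\frac{C_0\|b\|_2^2}m,\qquad\|\xi^\star\|_\infty^2\le\frac{C_0\log n}n\|\xi^\star\|_2^2.$$

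The first two follow from Markov's inequality and the bounds
$$\mathbb E\|W^\dagger\|_2\le\frac{e\sqrt{n+m}}m,\qquad\mathbb E\|W\|_2\le\sqrt n+\sqrt{n+m},$$
which hold for $n,m\ge2$ [17, Propositions 10.1 and 10.2]. The third follows from Bernstein's inequality and a union bound, because each entry is a sum of $n+m$ independent centered subexponential variables. The fourth follows from (B.2) at $t=0$ and $\mathbb E[1/\chi^2_{m+1}]=1/(m-1)$. The fifth holds because the law of $\xi^\star$ is rotation invariant.

Let $\mathcal E$ be the intersection of these events. On $\mathcal E$,
$$\|\xi^\star\|_\infty^2\le\frac{C_0\log n}n\cdot\frac{b^\top A^{-1}b}{\lambda_{\min}(A)}\le\frac1{16n^2}.\tag{B.3}$$

*Embedding.* Let $k=\lfloor d/(2n)\rfloor\ge d/(4n)$. Choose $2n$ disjoint sets of $k$ coordinates. Let the $i$th row of $U\in\mathbb R^{n\times d}$ equal $+1$ on set $2i-1$, $-1$ on set $2i$, and zero elsewhere. Then
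$$U\mathbf 1=0,\qquad UU^\top=2kI,\qquad\|Ux\|_1\le\|x\|_1.$$
The matrix $\Pi=I-U^\top U/(2k)$ is the orthogonal projector onto $\ker U$.

Let $\psi\ge0$ be the $C^2$ function on $(0,\infty)$ that vanishes on $[1/(2d),\infty)$ and satisfies $\psi''(t)=(1/t-2d)_+$. Put
$$G(x)=\bar\mu d\,\|\Pi(x-\bar x)\|_2^2+\bar\mu\sum_i\psi(x_i),\qquad\lambda=\frac{4C_0\bar\mu n^2}{m^2}.$$
Take $\zeta=n+m$ in (a) and $\zeta=C_0n$ in (b). Define $r=0$ and
$$f_1(x)=G(x)+\frac{\lambda\zeta}2\|Ux\|_2^2-\lambda\langle b,Ux\rangle,\qquad p(x)=\frac\lambda2(Ux)^\top(A-\zeta I)Ux.$$
The server loss is convex and does not depend on $A$. A query at $x$ can be answered from the single product $A(Ux)$.

*Relative strong convexity.* On $\mathcal E$,
$$\lambda U^\top AU\succeq4\bar\mu nU^\top U\succeq2\bar\mu d(I-\Pi).$$
Hence
$$\nabla^2\Phi(x)\succeq\bar\mu\operatorname{diag}\big(2d+\psi''(x_i)\big)\succeq\bar\mu\operatorname{diag}(1/x_i).$$
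Since $\bar\mu\ge\mu$, Assumption 2.1 holds. Normal vectors to $\mathcal X$ only decrease its right-hand side.

*Similarity.* For every $a$,
$$|a^\top\nabla^2p\,a|\le\lambda\|A-\zeta I\|_{\max}\|a\|_1^2.$$
In (a), on $\mathcal E$, the coefficient is at most $4C_0^2\bar\mu n^{5/2}\sqrt{\log n}/m^2$. In (b), on $\mathcal E$, we have $0\preceq\zeta I-A\preceq\zeta I$. Thus $p$ is concave, and the coefficient is at most $4C_0^2\bar\mu n^3/m^2$.

Now use $m\ge N/8$, $n\le\kappa$ and $\bar\mu\le2C_1LM/\kappa$. In both cases the coefficient is at most $M$ once $c_1$ is small enough.

*The minimizer.* Let $x^\star=\bar x+U^\top\xi^\star/(2k)$. By (B.3), $|x_i^\star-1/d|\le1/(8nk)\le1/(2d)$. Thus $x^\star\in\mathcal X$, $G(x^\star)=0$ and $Ux^\star=\xi^\star$. Since $G\ge0$,
$$\Phi(x)-\Phi(x^\star)\ge\frac\lambda2\|Ux-\xi^\star\|_A^2\qquad(x\in\mathcal X).$$

*The error.* Let $\hat x$ be the output of a method that makes at most $n/4$ queries. On data outside the class, extend its behavior arbitrarily within this budget. Apply Lemma 4.1 conditionally on $b$, and then Markov's inequality. With probability at least $0.9$,
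$$\|U\hat x-\xi^\star\|_A^2\ge\frac{\|b\|_2^2}{10(m+1)e^{m+5}}.$$
Hence, with probability at least $0.85$, the event $\mathcal E$ holds and
$$\Phi(\hat x)-\Phi(x^\star)\ge c_2\,\frac{\bar\mu e^{-m}}{\log n},$$
where $c_2>0$ depends only on $C_0$.

Put $\Gamma=2+\mu/\varepsilon$. Then $e^m\le9\sqrt\Gamma$ and $\mu+\varepsilon\ge\varepsilon\Gamma/2$. The definition of $L$ gives $L\sqrt\Gamma\ge\log\kappa\ge\log n$. The error is therefore at least $c_2C_1\varepsilon/18$, which exceeds $\varepsilon$ for large $C_1$.

By averaging, some fixed pair $(A,b)$ in $\mathcal E$ makes the method fail with probability at least $0.85$. This proves both parts. ∎

These instances can be realized with convex losses at all agents. Give the server a weight $\pi_1\le m^2/(C_0n\zeta)$, and give every other agent the loss $f_1+p/(1-\pi_1)$. This loss is convex on $\mathcal E$, because $A\succeq\pi_1\zeta I$.

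## References

1. D. M. Dvinskikh, A. G. Novitskii, E. R. Obzherin, A. V. Gasnikov. TIGER: Tunable-geometry accelerated gradient sliding with adaptive safeguards under similarity. arXiv:2610.25504, 2026.
2. Y. Arjevani, O. Shamir. Communication complexity of distributed convex learning and optimization. NeurIPS, 2015.
3. D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. NeurIPS, 2022.
4. C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31, 2015.
5. J. M. Aguirre, D. M. Ostrovskii. Entropy-smooth convex optimization cannot be accelerated. arXiv:2607.27476, 2026.
6. Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314, 2026.
7. D. Martínez-Rubio, B. Bullins, C. Guzmán, M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.
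8. T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
9. R. Winther. Some superlinear convergence results for the conjugate gradient method. *SIAM J. Numer. Anal.* 17, 1980.
10. Y. Liu, H. Zhao, Y. Xu, P. Yue, C. Fang. Accelerated gradient algorithms with adaptive subspace search for instance-faster optimization. arXiv:2312.03218, 2023.
11. R. Jiang, A. Mokhtari. Accelerated quasi-Newton proximal extragradient: Faster rate for smooth convex optimization. NeurIPS, 2023.
12. I. Karmarkar, L. O'Carroll, A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026.
13. G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Math. Program.* 149, 2015.
14. J. E. Dennis, R. B. Schnabel. Least change secant updates for quasi-Newton methods. *SIAM Review* 21, 1979.
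15. M. Braverman, E. Hazan, M. Simchowitz, B. Woodworth. The gradient complexity of linear regression. COLT, 2020.
16. M. Dereziński, E. N. Epperly, R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.
17. N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review* 53, 2011.
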